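# The Hessian of Maximum-Likelihood TDOA Localization in Large Random Arrays: Sharp Noise Thresholds and Their Algorithmic Implications

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much noise the local strong convexity analysis of maximum-likelihood (ML) localization from time-difference-of-arrival (TDOA) measurements can tolerate. We take $m\to\infty$ sensors, drawn independently from a bounded, compactly supported density that is positive and Lipschitz near the source, and Gaussian noise of power $\sigma^2=o(m)$. In the plane, the Hessian at the ML estimate is asymptotic to its noiseless value if and only if $\sigma^2=o(m/\ln m)$. At this threshold, the normalized Hessian converges in law to a matrix Brownian motion conditioned to stay positive definite, evaluated at an explicit time. With probability tending to one, the ML estimate attracts the Gauss-Newton iteration well below the threshold and repels it well above. There is no such threshold in higher dimensions. For fixed noise power in the plane, we also find the limit law of the radius of the convexity ball around the ML estimate, and show that this ball misses the source with positive limiting probability. Nevertheless, gradient descent with a suitable step size converges linearly from a ball of fixed radius, with probability tending to one, in the whole range $\sigma^2=o(m)$.**

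## I. Introduction

Locating a source from time-difference-of-arrival (TDOA) measurements is a basic task in signal processing. Its maximum-likelihood (ML) formulation is non-convex, but is routinely solved by the gradient descent (GD), Gauss-Newton (GN), and Levenberg-Marquardt (LM) methods [1]. Liu, Pun, and So [2] offered an explanation. For a fixed array and small noise, they showed that the Hessian at the ML estimate is close to its noiseless value, so that the objective is locally strongly convex. From this they inferred linear convergence of GD and quadratic convergence of LM. Pun and So [3] later estimated the strong convexity radius for time-of-arrival measurements, when the noise is small relative to the distance from the source to every sensor. For a growing number of sensors and independent range-difference errors of fixed variance, Zeng et al. [4] established the asymptotic efficiency of the ML estimate and of a one-step GN estimate.

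All of these are sufficient conditions. With $m$ sensors and noise power $\sigma^2$, estimation remains possible as long as $\sigma^2=o(m)$. It is thus natural to ask how much of this range the approach of [2] can cover. We answer this question for sensors drawn independently from a bounded, compactly supported density $p$ that is positive and Lipschitz near the source $x^\star$. Our contribution is threefold. All statements concern $m\to\infty$ with $\sigma^2=o(m)$.

First, we determine the limit law of the Hessian at the ML estimate (Theorem 2). In the plane it is governed by

$$\tau=\pi p(x^\star)\,\frac{\sigma^2\ln m}{m},$$

and the Hessian approximation in [2, Theorem 2] is valid exactly when $\tau\to0$. With probability tending to one, GN converges locally if $\tau\to0$ and is repelled if $\tau\to\infty$. When LM with vanishing damping converges without terminating, its contraction factor has exact order $\sqrt\tau$, so the convergence is not quadratic (Corollary 2).

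Second, in the plane and for $\sigma\sqrt m\to\infty$, we show that the radius of convexity around the ML estimate is of order $m^{-1/2}$ and is asymptotically Rayleigh distributed (Theorem 3). For every fixed $\sigma>0$, even the true source lies outside the convexity ball with positive limiting probability.

Third, we show that neither obstruction stops GD. With a suitable step size it converges linearly from a ball of fixed radius, and the ML estimate is efficient (Theorem 1 and Corollary 1).

We use several known ideas. The density of a minimum contrast estimator can be computed by a Kac-Rice formula [5], [6]. Brownian motion in cones is well understood [7]–[9]. Secant inequalities can replace strong convexity in the analysis of GD [10], and GN is in general only linearly convergent when the residual is non-zero [11]. The plane is also known to be exceptional in expansions of the spatial median, because $\|a\|^{-2}$ is not locally integrable there [12]. Hessians at global minima have been studied for high-dimensional Gaussian landscapes in [13]. The new observation here is that the determinant in the Kac-Rice formula is a martingale across distance scales, and therefore acts as a Doob transform.

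Sections II and III describe the model and the methods. Section IV contains the results and their proofs. Section V works out two examples, and Section VI concludes.

## II. Problem Formulation

Fix $n\ge2$ and $x^\star\in\mathbb R^n$. Sensors at $a_1,\dots,a_m$ provide the measurements

$$d_i=\|x^\star-a_i\|-\|x^\star-a_1\|+\sigma(\xi_i-\xi_1),\qquad i=2,\dots,m,$$

where $\xi\sim N(0,I_m)$. Let $h(y)=(\|y-a_i\|)_{i=1}^m$, $U=[-\mathbf 1\ \ I_{m-1}]$, and $Q=UU^T$. As in [2], an ML estimate is

$$\hat x\in\arg\min_{y\in\mathbb R^n}\left\{f(y):=(d-Uh(y))^TQ^{-1}(d-Uh(y))\right\}.\tag{1}$$

The following assumption is in force throughout.

*Assumption 1:* The sensors are i.i.d. and independent of $\xi$. Their density $p$ is bounded, has bounded support, and is positive and Lipschitz near $x^\star$. The noise level $\sigma=\sigma_m>0$ satisfies $\varepsilon:=\sigma/\sqrt m\to0$.

We set $\tau=\pi p(x^\star)\varepsilon^2\ln m$ if $n=2$, and $\tau=0$ if $n\ge3$.

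Since $U^TQ^{-1}U=P:=I-\mathbf 1\mathbf 1^T/m$, the normalized objective is

$$F(y):=\frac{f(y)}{2m}=\frac12\|\psi(y)-\varepsilon P\xi\|^2,\qquad \psi(y)=\frac{P(h(y)-h(x^\star))}{\sqrt m}.$$

Let $u_i(y)=(y-a_i)/\|y-a_i\|$, with $u_i(a_i)=0$, and let $e(y)=\sqrt m\,(\psi(y)-\varepsilon P\xi)$. Away from the sensors,

$$\nabla F=\frac1m\sum_ie_iu_i,\qquad \nabla^2F=A+E,\qquad E=\frac1m\sum_ie_iDu_i.\tag{2}$$

Here $Du_i(y)=(I-u_iu_i^T)/\|y-a_i\|$, and $A=D\psi^TD\psi$ is the empirical covariance matrix of $u_1,\dots,u_m$. At a sensor, we define $\nabla F$ by (2) and $A$ as this covariance. In the notation of [2], $mA=\Phi^TQ^{-1}\Phi$.

The noiseless Hessian $A(x^\star)$ converges in probability to $J:=\operatorname{Cov}(u_1(x^\star))$. This matrix is positive definite because $u_1(x^\star)$ has full support on the sphere. Put

$$\mu=\lambda_{\min}(J),\qquad S_0=1+\sup_x\mathbb E\|x-a_1\|^{-1},\qquad r=\frac{\mu}{40S_0}\le\frac1{40}.$$

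We write $B(x,\rho)$ for an open ball, $\Rightarrow$ for convergence in law, and "w.h.p." for "with probability tending to one." Constants $C$ depend only on $n$, $p$, and $x^\star$.

## III. Lightweight Solution Methods

### A. Gradient Descent Method

Given a step size $\alpha>0$, the GD update is $x^{k+1}=x^k-\alpha\nabla F(x^k)$.

### B. Levenberg-Marquardt Method

Given damping parameters $\lambda_k\ge0$, the LM update is

$$x^{k+1}=x^k-(A(x^k)+\lambda_kI)^{-1}\nabla F(x^k).$$

GN is the case $\lambda_k\equiv0$. Suppose that $\hat x$ is not a sensor and $A(\hat x)\succ0$. Then, near $\hat x$ and uniformly in $\lambda_k$,

$$x^{k+1}-\hat x=(A(\hat x)+\lambda_kI)^{-1}(\lambda_kI-E(\hat x))(x^k-\hat x)+O(\|x^k-\hat x\|^2).\tag{3}$$

The local behavior of these methods is therefore decided by $E(\hat x)$.

### C. Initialization

Fix a finite $\delta$-net of a bounded region known to contain $x^\star$, and let $x^0$ minimize $F$ over the net. We shall see that $\delta$ need not depend on $m$ or $\sigma$, so this costs $O(m)$ operations.

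## IV. Theoretical Analysis

We first confine $\hat x$ to a neighborhood of $x^\star$. We then construct an explicit model of the data as seen from a stationary point, and prove that it describes the data as seen from $\hat x$. All three theorems will be read off from this model.

### A. Consistency

Let $V(y)=\operatorname{Var}(\|y-a_1\|-\|x^\star-a_1\|)$, and note that $V(y)\le\|y-x^\star\|^2$.

*Lemma 1:* We have $\sup_y|F(y)-F(x^\star)-V(y)/2|=o_P(1)$. Moreover, $\inf_{\|y-x^\star\|\ge\rho}V(y)>0$ for every $\rho>0$.

*Proof:* Take $x^\star=0$ and $\operatorname{supp}p\subset B(0,D)$. We have $F(y)-F(0)=\frac12\|\psi(y)\|^2-\varepsilon\xi^T\psi(y)$.

The quantity $\|\psi(y)\|^2$ is the empirical variance of $a\mapsto\|y-a\|-\|y\|-\|a\|$. As $y$ tends to infinity in a unit direction $\theta$, this function converges uniformly on $B(0,D)$ to $-\theta^Ta-\|a\|$. With these limits adjoined, the family is compact in the supremum norm. Hence $\|\psi\|^2\to V$ uniformly, in probability. Every member other than the one for $y=0$ is non-differentiable at $a=0$, so it has positive variance. Compactness gives the second claim.

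For the noise term, write $\|v\|=c_n\mathbb E_\theta|\theta^Tv|$ with $\theta$ uniform on the sphere. Let $M_\theta$ be the largest absolute partial sum of the $\xi_i$, taken in increasing order of $\theta^Ta_i$. The function $s\mapsto\sum_i(P\xi)_i|s-\theta^Ta_i|$ is $4M_\theta$-Lipschitz and is constant on each side of $[-D,D]$. Thus $\sup_y|\xi^T\psi(y)|\le C\,\mathbb E_\theta M_\theta/\sqrt m$, which is $O_P(1)$ by Doob's inequality. ■

### B. Brownian Motion in the Positive Definite Cone

In this subsection $n=2$. Write a symmetric $2\times2$ matrix as

$$H=\frac{\beta_0}{2}I+\frac1{\sqrt8}\begin{bmatrix}\beta_1&\beta_2\\ \beta_2&-\beta_1\end{bmatrix},\tag{4}$$

and use the Euclidean norm $|H|_*^2=\beta_0^2+\beta_1^2+\beta_2^2=4\operatorname{tr}(H^2)-(\operatorname{tr}H)^2$. These coordinates have two useful properties.

- For $v=(\cos\theta,\sin\theta)^T$, the matrix $vv^T$ has coordinates $(1,\sqrt2\cos2\theta,\sqrt2\sin2\theta)$. For uniform $\theta$, their second moment matrix is the identity.
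- The determinant $\det H=(2\beta_0^2-\beta_1^2-\beta_2^2)/8$ is harmonic.

Let $\mathcal B_t$ be standard Brownian motion in these coordinates, and let $\zeta$ be the exit time of $J+\mathcal B_t$ from the cone $\{H\succ0\}$. By harmonicity,

$$\mathbf 1_{\{\zeta>t\}}\det(J+\mathcal B_t)/\det J\tag{5}$$

is a non-negative martingale of mean one. Let $X$ be the process whose law on each interval $[0,t]$ has density (5) with respect to that of $J+\mathcal B$. This is *Brownian motion started at $J$ and conditioned to stay positive definite*. For $t>0$, $X_t$ has a positive density on the cone. By Girsanov's theorem, there is a standard Brownian motion $\mathcal B'$ such that

$$X_t=J+\mathcal B'_t+\int_0^t\nabla\ln\det(X_s)\,ds,\qquad|\nabla\ln\det(X_s)|_*\le C\|X_s^{-1}\|.\tag{6}$$

Define $W_0=\mathcal B_1$ and $W_t=(X_t-J)/\sqrt t$ for $0<t<\infty$. Let $W_\infty$ have density proportional to

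$$(\det H)^2e^{-|H|_*^2/2}\,\mathbf 1_{\{H\succ0\}}.$$

We need two facts that follow from [7]; see [8, eq. (1)] and [9, Lemma 5.3]. Our cone is circular, and its positive harmonic function $\det$ has degree two, so they read as follows. First, $\Pr(\zeta>t)\le C/t$. Second, the time-one transition density $k(H_0,H)$ of the killed motion satisfies

$$k(H_0,H)/\det H_0\to c\,\det H\,e^{-|H|_*^2/2}\quad\text{as }H_0\to0\text{ in the cone},\tag{7}$$

for some $c>0$, uniformly for bounded $H$ in the cone.

*Lemma 2:*

(a) Almost surely, $\inf_{t\ge0}\lambda_{\min}(X_t)/(1+t)^{1/3}>0$.

(b) $\sup_{s\le t}\|X_s\|=O_P(\sqrt{1+t})$, uniformly in $t$.

(c) The law of $W_t$ is weakly continuous in $t\in[0,\infty]$.

*Proof:* (a) The process $\mathbf 1_{\{\zeta>t\}}\operatorname{tr}(J+\mathcal B_t)$ is a non-negative supermartingale. By (5), so is $\operatorname{tr}X_t/\det X_t=\operatorname{tr}X_t^{-1}$. For $s\ge1$, the maximal inequality and Hölder's inequality give

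$$\Pr\Big(\sup_{t\ge s}\operatorname{tr}X_t^{-1}\ge s^{-1/3}\Big)\le\frac{s^{1/3}}{\det J}\,\mathbb E[\operatorname{tr}(J+\mathcal B_s);\zeta>s]\le Cs^{\frac13+\frac12-\frac9{10}}=Cs^{-1/15}.$$

The Borel-Cantelli lemma along $s=2^j$ handles large $t$. On bounded intervals, $X$ is continuous and positive definite.

(b) By Itô's formula, $\det(J+\mathcal B_t)(|J+\mathcal B_t|_*^2-7t)$ is a martingale, and it vanishes at $\zeta$. Hence $|X_t|_*^2-7t$ is a martingale. Apply Doob's inequality to $|X_t|_*^2$.

(c) Continuity on $[0,\infty)$ follows from (6). By scaling, $X_t/\sqrt t$ has density $k(J/\sqrt t,H)\det H/\det(J/\sqrt t)$. These laws are tight as $t\to\infty$ by (b), and (7) identifies their limit. ■

### C. The Data Seen from a Stationary Point

Let $\Omega$ be the set of points $x$ that are not sensors and satisfy $A(x)\succ0$. For $x\in\Omega$, let $\Pi_x$ be the orthogonal projection onto the range of $D\psi(x)$, and set

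$$\xi^x=\xi+\Pi_x(\psi(x)/\varepsilon-\xi),\qquad\varphi(x)=\frac{\exp(-\|\Pi_x\psi(x)\|^2/(2\varepsilon^2))}{(2\pi\varepsilon^2)^{n/2}\sqrt{\det A(x)}}.$$

Outside $\Omega$, set $\xi^x=\xi$ and $\varphi(x)=0$. We write $F^x,e^x,E^x$ when $\xi$ is replaced by $\xi^x$. Then $\nabla F^x(x)=0$ for $x\in\Omega$.

Let $a=(a_1,\dots,a_m)$. For every measurable $\Theta\ge0$, we have the Kac-Rice formula

$$\mathbb E\sum_{x\in\Omega:\,\nabla F(x)=0}\Theta(x,a,\xi)=\int\mathbb E\big[\varphi(x)\,|\det\nabla^2F^x(x)|\,\Theta(x,a,\xi^x)\big]\,dx.\tag{8}$$

To verify it, fix $a$. A point $x\in\Omega$ is stationary exactly when $\varepsilon\xi=\psi(x)+\nu$ with $\Pi_x\nu=0$. The map $(x,\nu)\mapsto\psi(x)+\nu$ has Jacobian $|\det(A(x)-\sum_i\nu_i\nabla^2\psi_i(x))|/\sqrt{\det A(x)}$, and the matrix in the numerator is $\nabla^2F(x)$. Apply the area formula, and split the Gaussian density into its tangential and normal factors.

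**Shells.** Fix $z\in\mathbb R^n$, put $x=x^\star+\varepsilon z$, and let $m$ be large. Almost surely $x$ is not a sensor. Partition the sensors into

$$I_0=\{i:\|x-a_i\|>1\},\qquad I_j=\{i:2^{-j}<\|x-a_i\|\le2^{1-j}\}\quad(j\ge1).$$

Define

$$w_j=2^j\sqrt{|I_j|/m},\qquad L_j\xi=-\frac1{\sqrt m}\sum_{i\in I_j}\xi_iDu_i(x).$$

For standard Gaussian $\xi$, we have $\mathbb E[\|L_j\xi\|\mid a]\le Cw_j$.

Let $K=\lceil\log_4m\rceil$ if $n=2$. If $n\ge3$, let $K=0$ and $X_t\equiv J$. Put

$$\kappa=2\pi p(x)\ln2,\qquad t_j=\kappa\varepsilon^2\min\{j,K\},\qquad T=t_K,\qquad s_j=(1+t_j)^{1/3}.$$

In the plane $T/\tau\to1$. There, let $\Sigma_j=L_jL_j^*$ be the covariance of $L_j\xi$ given $a$, in the coordinates (4). We claim that

$$\sum_{j=1}^K\|\Sigma_j^{1/2}-\sqrt\kappa I\|=O_P(1),\qquad\max_{j\le K}w_j=O_P(1),\qquad\sum_{j>K}w_j=O_P(1).\tag{9}$$

For $n\ge3$, this follows from $w_0\le1$ and $\mathbb Ew_j\le C2^{-j/2}$.

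For $n=2$, we have $Du_i(x)=v_iv_i^T/\|x-a_i\|$, where $v_i$ is a unit vector orthogonal to $x-a_i$. If $p$ were equal to $p(x)$ on shell $j\ge1$, polar coordinates would give $\mathbb E\Sigma_j=\kappa I$. Since $|p(y)-p(x)|\le C\|y-x\|$ for all $y$, the bias is at most $C2^{-j}$. Each entry of $\Sigma_j$ has variance at most $C4^j/m$. Therefore

$$\sum_{j=1}^K\mathbb E\|\Sigma_j-\kappa I\|\le C\sum_{j=1}^K\big(2^{-j}+2^j/\sqrt m\big)\le C.$$

The first two claims follow, because $\|\Sigma_j^{1/2}-\sqrt\kappa I\|\le\|\Sigma_j-\kappa I\|/\sqrt\kappa$ and $w_j^2\le C\operatorname{tr}\Sigma_j$ for $j\ge1$. For the third, note that $\mathbb Ew_j^2\le C$, and that all shells beyond $K+l$ are empty with probability at least $1-C4^{-l}$.

**The tilted model.** Write $\xi^{(j)}$ for the block of $\xi$ indexed by $I_j$. For $1\le j\le K$, append to this block three dummy coordinates, on which $L_j$ vanishes. The polar decomposition then gives $L_j=\Sigma_j^{1/2}O_j$ with $O_jO_j^*=I$.

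Take the sensors, the process $X$, and a standard Gaussian vector $\eta$ to be independent. Define

$$\xi^{(j)}=(I-O_j^*O_j)\eta^{(j)}+\frac{O_j^*(X_{t_j}-X_{t_{j-1}})}{\varepsilon\sqrt\kappa},\qquad1\le j\le K,\tag{10}$$

and $\xi^{(j)}=\eta^{(j)}$ for all other $j$. Denote this model by $\mathbb P_z$.

If $X$ were an unconditioned Brownian motion, (10) would produce a standard Gaussian vector independent of $a$. Hence (5) gives, for every measurable $G\ge0$,

$$\mathbb E\,G(a,\xi)\ge\mathbb E_z\big[G(a,\xi)\det J/\det X_T\big].\tag{11}$$

For $n\ge3$, the two models coincide and (11) is trivial.

*All estimates from here through (19) are under $\mathbb P_z$, with $z$ fixed.*

Let $\xi'$ be obtained by using $\mathcal B'$ in place of $X$ in (10). It is standard Gaussian and independent of $a$. By (6) and Lemma 2(a),

$$\sup_j\|\xi^{(j)}-\xi'^{(j)}\|\le C\varepsilon\sup_t\|X_t^{-1}\|=O_P(\varepsilon).\tag{12}$$

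For $1\le j\le K$, we have

$$\varepsilon L_j\xi=X_{t_j}-X_{t_{j-1}}+\varepsilon(\Sigma_j^{1/2}-\sqrt\kappa I)O_j\xi^{(j)}.$$

By (9), (12), and Markov's inequality given $a$, the norms of the last terms sum to $O_P(\varepsilon)$. So do the norms of $\varepsilon L_j\xi$ for $j=0$ and $j>K$. Thus

$$\sup_{\ell\ge0}\Big\|J+\varepsilon\sum_{j\le\ell}L_j\xi-X_{t_\ell}\Big\|=O_P(\varepsilon).\tag{13}$$

**Oscillation of a shell.** Set $Y_j=0$ if $I_j$ is empty, and otherwise

$$Y_j(\xi)=\frac1{\sqrt{|I_j|}}\bigg(\sup_{y\in\mathbb R^n}\Big\|\sum_{i\in I_j}\xi_iu_i(y)\Big\|+4^{-j}\sup_{\|y-x\|\le2^{-j-1}}\Big\|\sum_{i\in I_j}\xi_iD^2u_i(y)\Big\|\bigg).$$

*Lemma 3:* We have $\displaystyle\sup_{\ell\ge0}\frac{\varepsilon}{s_\ell}\sum_j2^{-|j-\ell|}w_jY_j(\xi)=o_P(1)$.

*Proof:* We first show that $\mathbb E_z[Y_j(\xi')^4\mid a]\le C$.

For the first supremum, use the identity $u_i(y)=c_n'\,\mathbb E_\theta[\theta\,\mathbf 1_{\{\theta^Ta_i<\theta^Ty\}}]$, which also holds at $y=a_i$. For each $\theta$, the sum of the $\xi'_i$ over $\{i\in I_j:\theta^Ta_i<\theta^Ty\}$ is a partial sum in an order that does not depend on $y$. Doob's $L^4$ inequality gives the bound.

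For the second supremum, consider the field

$$v\mapsto4^{-j}|I_j|^{-1/2}\sum_{i\in I_j}\xi_i'D^2u_i(x+2^{-j-1}v)$$

on the unit ball. Its entries and their first derivatives are centered Gaussians of variance at most $C$. Morrey's inequality bounds its supremum by $C$ times its $W^{1,2n}$ norm, which has a bounded moment of order $2n\ge4$.

Next, $Y_j$ is a seminorm, and $Y_j(\xi)\le C\|\xi^{(j)}\|$ by the Cauchy-Schwarz inequality. So (12) gives $Y_j(\xi)\le Y_j(\xi')+O_P(\varepsilon)$, uniformly in $j$. Furthermore,

$$\mathbb E_z\sum_{j\le K}\Big(\frac{\varepsilon Y_j(\xi')}{s_j}\Big)^4\le C\varepsilon^4\sum_{j\ge0}(1+\kappa\varepsilon^2j)^{-4/3}\le C\varepsilon^2,$$

while $\sum_{j>K}w_jY_j(\xi')=O_P(1)$ by (9). It follows that $\sup_j\varepsilon w_jY_j(\xi)/s_j=o_P(1)$. Finally, $s_j\le(1+|j-\ell|)s_\ell$ once $\kappa\varepsilon^2\le1$, and we sum over $j$. ■

### D. Estimation Error and Growth of the Gradient

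Let $S=\frac1m\sum_i\|x-a_i\|^{-1}$. The summands have uniformly bounded moments of order $3/2$, so $S\le S_0$ w.h.p. For all $y$,

$$\|u_i(y)-u_i(x)\|\le\frac{2\|y-x\|}{\|x-a_i\|},\qquad|h_i(y)-h_i(x)-u_i(x)^T(y-x)|\le\frac{\|y-x\|^2}{\|x-a_i\|}.\tag{14}$$

The second bound follows by integrating the first. Averaging over $i$ gives

$$\begin{aligned}\|A(y)-A(x)\|&\le8S\|y-x\|,\\ \|D\psi(x)^T(\psi(y)-\psi(x))-A(x)(y-x)\|&\le2S\|y-x\|^2.\end{aligned}\tag{15}$$

Taking $y=x^\star$ shows that $A(x)=A(x^\star)+O_P(\varepsilon)=J+o_P(1)$ and $D\psi(x)^T\psi(x)=\varepsilon(Jz+o_P(1))$. In particular, $x\in\Omega$ w.h.p., and

$$\varepsilon^n\varphi(x)\det J=\gamma(z)+o_P(1),\tag{16}$$

where $\gamma$ is the density of $N(0,J^{-1})$.

The residual can be written as $e^x(y)=-\sigma\xi+b(y)$, where

$$b(y)=\sqrt m\,\psi(y)+\sigma\bar\xi\,\mathbf 1-\sqrt m\,D\psi(x)q,\qquad q=A(x)^{-1}D\psi(x)^T(\psi(x)-\varepsilon\xi),$$

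and $\bar\xi$ is the mean of the $\xi_i$. By (9) and (12),

$$m^{-1/2}\|\xi-\xi'\|_1\le\sum_j2^{-j}w_j\|\xi^{(j)}-\xi'^{(j)}\|=O_P(\varepsilon).$$

Hence $\sqrt m\,\bar\xi$ and $D\psi(x)^T\xi$ are $O_P(1)$, as they are for $\xi'$. This gives $q=O_P(\varepsilon)$ and, uniformly in $y$,

$$\max_i|b_i(y)|\le2\|y-x\|+O_P(\varepsilon).\tag{17}$$

Now suppose that $2^{-\ell-2}<\|y-x\|\le2^{-\ell-1}$ for some $\ell\ge0$. Since $\nabla F^x(x)=0$,

$$\begin{aligned}\nabla F^x(y)={}&D\psi(x)^T(\psi(y)-\psi(x))+\frac1m\sum_ib_i(y)(u_i(y)-u_i(x))\\&-\frac{\varepsilon}{\sqrt m}\sum_i\xi_i(u_i(y)-u_i(x)).\end{aligned}$$

By (14), (15), and (17), the first line differs from $A(x)(y-x)$ by at most $(6S\|y-x\|+O_P(\varepsilon))\|y-x\|$.

In the second line, apply Taylor's theorem to the shells $j\le\ell$, and use the first supremum in $Y_j$ for the shells $j>\ell$. This line differs from $\varepsilon\sum_{j\le\ell}(L_j\xi)(y-x)$ by at most

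$$\varepsilon\sum_{j\le\ell}2^{j-1}w_jY_j\|y-x\|^2+\varepsilon\sum_{j>\ell}2^{1-j}w_jY_j\le8\varepsilon\|y-x\|\sum_j2^{-|j-\ell|}w_jY_j.$$

By (13) and Lemma 3, we obtain, uniformly in $\ell$ and $y$,

$$\|\nabla F^x(y)-X_{t_\ell}(y-x)\|\le\big(6S\|y-x\|+s_\ell\,o_P(1)\big)\|y-x\|.\tag{18}$$

Lemma 2(a) gives $\sup_\ell s_\ell/\lambda_{\min}(X_{t_\ell})=O_P(1)$. To handle the other term, let $\|y-x\|\le r$. If $\ell\le1/\varepsilon$, then $t_\ell\le\kappa\varepsilon$, so $X_{t_\ell}=J+o_P(1)$, while $6S\|y-x\|\le0.15\mu$ w.h.p. If $\ell>1/\varepsilon$, then $6S\|y-x\|\le6S\,2^{-1/\varepsilon}=o_P(1)$. Thus, w.h.p., every $y$ with $0<\|y-x\|\le r$ satisfies

$$\|\nabla F^x(y)-X_{t_\ell}(y-x)\|\le\tfrac12\lambda_{\min}(X_{t_\ell})\|y-x\|.\tag{19}$$

We can now return to the original model.

*Proposition 1:* W.h.p., (1) has a unique solution $\hat x$, and $\hat x\in\Omega$. For any measurable functions $\Theta_m$ with values in $[0,1]$,

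$$\mathbb E\,\Theta_m(\hat x,a,\xi)-\int\gamma(z)\,\mathbb E_z\Theta_m(x,a,\xi^x)\,dz\to0,\qquad x=x^\star+\varepsilon z.\tag{20}$$

Here $\hat x$ is defined arbitrarily on the exceptional event. Likewise, $\mathbb P_z$ is arbitrary when $x$ lies outside a fixed small neighborhood of $x^\star$.

*Proof:* Call $x\in\Omega\cap B(x^\star,r/2)$ *good* if $\nabla F(x)=0$ and $\nabla F(y)^T(y-x)>0$ whenever $0<\|y-x\|\le r$. There is at most one good point, because any two would be within distance $r$ of each other. Denote it by $x_g$ when it exists. Applying (8) to $\Theta_m\mathbf 1_{\rm good}$, and then (11), gives

$$\mathbb E[\Theta_m(x_g,a,\xi);\,x_g\text{ exists}]\ge\int\mathbb E_z[\Gamma\,\Theta_m(x,a,\xi^x)]\,dz,$$

where

$$\Gamma=\varepsilon^n\varphi(x)\det J\cdot\frac{|\det\nabla^2F^x(x)|}{\det X_T}\cdot\mathbf 1_{\{x\text{ is good for }F^x\}},$$

and $\Gamma=0$ outside the neighborhood just mentioned.

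By (2), (13), and (17), under $\mathbb P_z$ we have

$$E^x(x)=X_T-J+O_P(\varepsilon).\tag{21}$$

Hence $\nabla^2F^x(x)=X_T+o_P(1)$. As $\|X_T^{-1}\|=O_P(1)$, the ratio of determinants tends to one in probability. By (19), so does the indicator. With (16), this gives $\Gamma=\gamma(z)+o_P(1)$.

Dominated convergence now yields $\int\mathbb E_z(\gamma(z)-\Gamma)_+\,dz\to0$. Therefore

$$\mathbb E[\Theta_m(x_g,a,\xi);\,x_g\text{ exists}]\ge\int\gamma(z)\,\mathbb E_z\Theta_m(x,a,\xi^x)\,dz-o(1).$$

Taking $\Theta_m=1$ shows that $x_g$ exists w.h.p. Replacing $\Theta_m$ by $1-\Theta_m$ gives the reverse inequality.

Finally, $F$ increases strictly along each ray from $x_g$ within $B(x_g,r)$, and this ball contains $B(x^\star,r/2)$. Outside $B(x^\star,r/2)$, Lemma 1 gives $F>F(x^\star)$ w.h.p. So $x_g$ is the unique solution of (1) w.h.p. ■

By (20) and dominated convergence, a bound in probability for a function of the data transfers to $\hat x$ if it holds under each $\mathbb P_z$. A limit law that does not depend on $z$ also transfers, and the limit is independent of that of $(\hat x-x^\star)/\varepsilon$.

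If $0<\alpha\le1/\sup_{t\le T}\|X_t\|$, then $\|I-\alpha X_{t_\ell}\|=1-\alpha\lambda_{\min}(X_{t_\ell})$. Combining this with (19) and Lemma 2(a)–(b), we arrive at our first theorem.

**Theorem 1:** Under Assumption 1, $(\hat x-x^\star)/\varepsilon\Rightarrow Z\sim N(0,J^{-1})$. Moreover, for every $\eta_0>0$ there is $c>0$ such that, for all large $m$ and with probability at least $1-\eta_0$,

$$\nabla F(y)^T(y-\hat x)\ge c\|y-\hat x\|^2,\qquad\|y-\alpha\nabla F(y)-\hat x\|\le(1-c\alpha)\|y-\hat x\|$$

for all $y\in B(\hat x,r)$ and all $0<\alpha\le c/\sqrt{1+\tau}$.

The Fisher information is $A(x^\star)/\varepsilon^2$, so $\hat x$ is asymptotically efficient. The condition $\varepsilon\to0$ cannot be relaxed. Indeed, the Kullback-Leibler divergence between the data for sources $y$ and $x^\star$ is at most $\|y-x^\star\|^2/(2\varepsilon^2)$, so no estimator is consistent at both points otherwise.

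### E. The Hessian at the ML Estimate

For $n\ge3$, (21) reads $E^x(x)=O_P(\varepsilon)$. For $n=2$, we have $\varepsilon/\sqrt\tau\to0$ and $T/\tau\to1$, so it reads $E^x(x)/\sqrt\tau=W_T+o_P(1)$. Lemma 2(c) and Proposition 1 then give our main result.

**Theorem 2:** Under Assumption 1, $A(\hat x)=A(x^\star)+O_P(\varepsilon)=J+o_P(1)$, and the following hold.

(a) If $n\ge3$, then $E(\hat x)=O_P(\varepsilon)$.

(b) If $n=2$ and $\tau\to t\in[0,\infty]$, then

$$\Big(\frac{\hat x-x^\star}{\varepsilon},\frac{E(\hat x)}{\sqrt\tau}\Big)\Rightarrow(Z,W_t),$$

with $Z$ and $W_t$ independent. In particular, $\nabla^2F(\hat x)\Rightarrow X_t$ if $t<\infty$, and $\nabla^2F(\hat x)/\sqrt\tau\Rightarrow W_\infty$ if $t=\infty$.

Each $W_t$ has a density and is thus almost surely invertible. Passing to subsequences, we see that in the plane both singular values of $E(\hat x)$ have exact order $\sqrt\tau$ in probability. Consequently, for $n=2$,

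$$\|\nabla^2F(\hat x)-A(x^\star)\|\to0\text{ in probability}\quad\Longleftrightarrow\quad\sigma^2=o(m/\ln m).$$

### F. Size of the Strong Convexity Region

Let $R$ be the supremum of the radii $\rho$ for which $F$ is convex on $B(\hat x,\rho)$.

**Theorem 3:** Under Assumption 1, let $n=2$ and $\sigma\sqrt m\to\infty$. For every $\omega>0$,

$$\Pr(\sqrt m\,R\ge\omega)\to\exp(-\pi p(x^\star)\omega^2/2).$$

The probability that $F$ is strongly convex on $B(\hat x,\omega/\sqrt m)$ has the same limit. If, in addition, $\sigma\to\sigma_0\in[0,\infty]$, then

$$\Pr(\|\hat x-x^\star\|<R)\to\det\big(I+\pi p(x^\star)\sigma_0^2J^{-1}\big)^{-1/2},\tag{22}$$

where the right-hand side is zero for $\sigma_0=\infty$.

*Proof:* Work under $\mathbb P_z$. Put $\rho=\omega/\sqrt m$, and let $\ell$ be the largest integer with $2^{-\ell-1}\ge\rho$. We evaluate (2) uniformly over the points $y\in B(x,\rho)$ that are not sensors. By (15), $A(y)=J+o_P(1)$.

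In the shells $j\le\ell$, we have $\|y-a_i\|\ge\|x-a_i\|/2$. By (17), the terms involving $b_i$ contribute $o_P(1)$. The terms involving $\xi_i$ contribute $\varepsilon\sum_{j\le\ell}L_j\xi$, up to an error of at most $\varepsilon\rho\sum_{j\le\ell}2^jw_jY_j$. By Lemma 3, this error is $s_\ell\,o_P(1)$.

The other shells lie within distance $4\rho$ of $x$ and contain $O_P(1)$ sensors. For these sensors, (12), (17), and $\rho/\sigma\to0$ give

$$e_i^x(y)=-\sigma(\xi_i'+o_P(1)).\tag{23}$$

The probability that some sensor lies within $\omega'/\sqrt m$ of the boundary of $B(x,\rho)$ is $O(\omega')$ as $\omega'\to0$, uniformly in $m$. Hence those of these sensors that lie outside the ball contribute $m^{-1}O_P(\sigma)O_P(\sqrt m)=O_P(\varepsilon)$. By (13),

$$\nabla^2F^x(y)=X_{t_\ell}+s_\ell\,o_P(1)+\frac1m\sum_{a_i\in B(x,\rho)}e_i^x(y)Du_i(y).$$

By Lemma 2(a), the first two terms together are w.h.p. at least $\frac12\lambda_{\min}(X_{t_\ell})I$. By (23), w.h.p. each $e_i^x$ in the last sum has the sign of $-\xi_i'$ throughout the ball.

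If all these $\xi'_i$ are negative, the last sum is positive semidefinite. Then $F^x$ is strongly convex along all segments in the ball that avoid the sensors, and hence on the whole ball by continuity. If some $\xi_i'$ is positive, an eigenvalue of the Hessian tends to $-\infty$ as $y\to a_i$, so $F^x$ is not convex on the ball.

The first alternative has probability

$$\Big(1-\frac12\int_{B(x,\rho)}p\Big)^m\to\exp(-\pi p(x^\star)\omega^2/2).$$

Proposition 1 gives the first two claims, as well as the asymptotic independence of $\sqrt m\,R$ and $(\hat x-x^\star)/\varepsilon$. The probability in (22) therefore tends to $\mathbb E\exp(-\pi p(x^\star)\sigma_0^2\|Z\|^2/2)$, which is the stated determinant. ■

Thus, unless $\sigma\to0$, even the initialization $x^0=x^\star$ does not lie in the convexity ball w.h.p.

### G. Convergence of the Lightweight Methods

Choose $\delta$ in Section III-C so that $\delta^2<\inf_{\|y-x^\star\|\ge r/2}V(y)$. By Lemma 1 and Theorem 1, $x^0\in B(x^\star,r/2)\subset B(\hat x,r)$ w.h.p. Theorem 1 then has the following consequence.

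*Corollary 1:* Under Assumption 1, suppose that $\alpha=\alpha_m>0$ satisfies $\alpha\sqrt{1+\tau}\to0$. W.h.p., GD converges linearly to $\hat x$ from every point of $B(\hat x,r)$, and in particular from $x^0$.

The GN and LM methods behave differently.

*Corollary 2:* Under Assumption 1, the following hold.

(a) Suppose that $\tau\to0$, as is always the case for $n\ge3$. W.h.p., every GN step from a point of $B(\hat x,r)$ at least halves the distance to $\hat x$.

(b) Let $n=2$. For every $\eta_0>0$ there is $c>0$ such that, for all large $m$, the following holds with probability at least $1-\eta_0$. Every LM sequence with $\lambda_k\to0$ that converges to $\hat x$ without reaching it satisfies
$$c\sqrt\tau\le\frac{\|x^{k+1}-\hat x\|}{\|x^k-\hat x\|}\le\frac{\sqrt\tau}{c}\quad\text{for all large }k.$$

(c) Let $n=2$ and $\tau\to t\in(0,\infty)$. The probability that the Jacobian of the GN map at $\hat x$ has spectral radius below one tends to $\Pr(X_t\prec2J)\in(0,1)$.

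(d) Let $n=2$ and $\tau\to\infty$, and fix a sequence $\bar\lambda_m=o(\sqrt\tau)$. W.h.p., no LM sequence with $0\le\lambda_k\le\bar\lambda_m$ converges to a point of $B(\hat x,r)$, unless an iterate equals $\hat x$ exactly. The same holds for GD if $\alpha\sqrt\tau\to\infty$.

*Proof:* (a) Under $\mathbb P_z$ we have $T\to0$. For $y\in B(x,r)$, (15) and (18) give

$$\|A(y)-J\|\le0.2\mu+o_P(1),\qquad\|\nabla F^x(y)-J(y-x)\|\le(0.15\mu+o_P(1))\|y-x\|.$$

The error after one step is $A(y)^{-1}(A(y)(y-x)-\nabla F^x(y))$. Its norm is at most $(7/16+o_P(1))\|y-x\|$. Now apply Proposition 1.

(b) The matrix in (3) tends to $-A(\hat x)^{-1}E(\hat x)$ as $k\to\infty$. By Theorem 2, both singular values of this matrix have exact order $\sqrt\tau$ in probability.

(c) The Jacobian converges in law to $I-J^{-1}X_t$. Since $X_t\succ0$, its spectral radius is below one exactly when $X_t\prec2J$. The claim follows because $X_t$ has a positive density on the cone.

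(d) If an LM sequence converges, then $\nabla F(x^k)\to0$, since $\|A\|\le1$ and the $\lambda_k$ are bounded. If the limit lies in $B(\hat x,r)$, Theorem 1 forces it to be $\hat x$ w.h.p. The smallest singular value of the matrix in (3) is at least $(\lambda_{\min}(E(\hat x))-\bar\lambda_m)/(1+\bar\lambda_m)$. This tends to infinity in probability, because $W_\infty\succ0$. Hence every step from a point sufficiently near $\hat x$ at least doubles the error, which rules out convergence. For GD, use the Jacobian $I-\alpha\nabla^2F(\hat x)$ in the same way. ■

Part (b) shows that, for planar arrays in this model and vanishing damping, the quadratic rate stated in [2, Corollary 2] fails however small $\sigma_m>0$ is. Part (d) shows that the step size scale in Corollary 1 is sharp when $\tau\to\infty$.

## V. Examples

We illustrate the results with two closed-form computations.

*Example 1.* Let the sensors be uniform on the unit disk, with the source at its center and $\sigma>0$ fixed. Then $J=I/2$ and $\tau=\sigma^2\ln m/m$. By Theorem 3,

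$$\Pr(\sqrt m\,R\ge\omega)\to e^{-\omega^2/2},\qquad\Pr(\|\hat x-x^\star\|<R)\to\frac1{1+2\sigma^2}.$$

By Theorem 2 and (4), the spectral radius $\varrho$ of the GN Jacobian at $\hat x$ satisfies

$$\frac{\varrho}{\sigma}\sqrt{\frac m{\ln m}}\Rightarrow|\beta_0|+\sqrt{\frac{\beta_1^2+\beta_2^2}{2}},$$

where $\beta_0,\beta_1,\beta_2$ are independent standard Gaussians.

*Example 2.* For $n=2$ and fixed $c>0$, consider the confidence region

$$\{y:(y-\hat x)^T\nabla^2F(\hat x)(y-\hat x)\le c\,\varepsilon^2\},$$

which is based on the observed information. By Theorem 2, its coverage probability tends to $\Pr(Z^TX_tZ\le c)$ if $\tau\to t<\infty$. If $\tau\to\infty$, the coverage tends to zero, even though $\hat x$ is efficient. Replacing $\nabla^2F(\hat x)$ by $A(\hat x)$ gives the nominal limit $\Pr(\chi_2^2\le c)$ throughout Assumption 1.

## VI. Conclusion

For a source inside a large random planar array satisfying Assumption 1, we identified three noise scales. At $\sigma^2\asymp1$, the convexity ball around the ML estimate no longer contains the source w.h.p. At $\sigma^2\asymp m/\ln m$, the normalized Hessian has a random limit and GN begins to lose its stability. Estimation becomes impossible only at $\sigma^2\asymp m$, and suitably tuned GD succeeds for all $\sigma^2=o(m)$. The results are asymptotic, and the last two scales correspond to a very low signal-to-noise ratio per sensor. The laws of the convexity radius and of the GN contraction factor, however, apply at every fixed noise level.
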